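# Chaotic reweighting and hard fixed points for nonconvex Dantzig selectors

Claude

*Autonomous unpublished manuscript*

## Abstract

SCAD and MCP Dantzig selectors are computed by an outer loop that reweights both the objective and the constraints of a linear program. Existing theory covers the inner solver and the statistical accuracy of the first outer steps. This paper asks whether the outer loop converges, and shows that it need not. We give an explicit condition on three correlations under which convergence fails for almost every response in an open set. The condition holds for designs arbitrarily close to orthogonal, and for some triple of features in a typical high-dimensional Gaussian design. In one rational example the iterates follow a chaotic tent map exactly. We also prove that a fixed point always exists, but that finding one is PPAD-complete, even at a fixed tolerance. This remains true on nearly orthogonal designs, where the ordinary Dantzig selector equals the Lasso and SCAD or MCP penalized least squares is strongly convex.

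## 1 Introduction

Variable selection is a basic task in regression with many features. For an $n\times p$ design $X$ and a response $y$, put $G=X^\top X/n$ and $c=X^\top y/n$. The Dantzig selector (DS) of Candès and Tao (2007) is

$$\min_\beta\ \|\beta\|_1\quad\text{s.t.}\quad \|c-G\beta\|_\infty\le\lambda .$$

Like the Lasso, it shrinks large coefficients. The nonconvex DS of Wen et al. (2024) reduces this bias by solving

$$\min_\beta\ \sum_j P_{a,\lambda}(|\beta_j|)\quad\text{s.t.}\quad |(c-G\beta)_j|\le P'_{a,\lambda}(|\beta_j|),\quad j=1,\dots,p, \tag{1}$$

where $P_{a,\lambda}$ is the SCAD penalty (Fan and Li, 2001) or the MCP (Zhang, 2010).

Problem (1) is treated by local linear approximation (LLA). An outer loop freezes the derivatives $P'_{a,\lambda}$ at the current iterate, and an inner loop solves the resulting weighted DS. Wu et al. (2025) developed a feature splitting solver for the inner loop. Their Algorithm 4 prescribes repeating the outer step until convergence. Their convergence result covers the inner loop, and for the outer loop they appeal to the result of Wen et al. (2024) that two steps give a statistically accurate estimator. This leaves two questions. Does the outer loop converge? If not, can some other method reach one of its fixed points efficiently?

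For penalized least squares, LLA is a descent method (Zou and Li, 2008), and under suitable conditions it stops at the oracle estimator (Fan et al., 2014). Reweighting has also been used for the DS. Candès et al. (2008) reweight only the objective, the adaptive DS uses one set of weights (Dicker and Lin, 2013), and Liu et al. (2012) run a prescribed number of stages. Sun and Pong (2022) analyze an algorithm that reweights both objective and constraint, but their constraint comes from a majorization, which is not the case here. To our knowledge, neither question has been answered for (1).

We answer both in the negative, the second under the usual assumption that PPAD-complete problems are intractable. Our contributions are as follows.

1. **Nonconvergence.** Three features suffice, for both penalties and every admissible $a$. The loop starts from the ordinary DS, and every subproblem is solved exactly and has a unique solution. No positive bound on the coherence or the restricted isometry constants can exclude this behavior.

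2. **Statistical persistence.** In some sparse Gaussian models, convergence fails with probability tending to one. Typical independent and AR(1) Gaussian designs admit an open set of responses on which it fails almost everywhere.

3. **Hardness.** Finding a fixed point is PPAD-complete, and hence as hard as finding a Nash equilibrium of a bimatrix game. If $G$ is within $\delta$ of the identity, the loop quickly reaches a tolerance of order $\delta$, whereas a tolerance of order $\delta^4$ is PPAD-hard to reach by any method.

Section 2 reviews the algorithm. Section 3 states the main results, Section 4 gives the chaotic example, and Section 5 concludes. The proofs are in the Appendix.

**Notations.** Inequalities, absolute values, minima and $(\cdot)_+$ act on vectors componentwise. The vector of ones is $\mathbf 1$, and $\operatorname{soft}(x,w)=\operatorname{sign}(x)(|x|-w)_+$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. A correlation matrix is positive definite with unit diagonal.

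## 2 Review of the Reweighting Algorithm

Dividing $y$ and $\beta$ by $\lambda$, we take $\lambda=1$ except in Theorem 2. Let $\gamma=a-1$ for SCAD ($a>2$) and $\gamma=a$ for MCP ($a>1$). In both cases $\gamma>1$ and

$$\varphi(t):=P'_{a,1}(|t|)=\min\{1,(a-|t|)_+/\gamma\}.$$

For $w\in[0,1]^p$, the weighted DS is

$$\mathrm{DS}(w):\qquad \min_\beta\ \sum_j w_j|\beta_j|\quad\text{s.t.}\quad |c-G\beta|\le w .$$

It has a solution because $c$ lies in the range of $G$. Let $\Phi(\beta)$ be the solution set of $\mathrm{DS}(\varphi(\beta))$. With exact inner solves, the outer loop in Algorithm 4 of Wu et al. (2025) is

$$\beta^0=0,\qquad \beta^{l+1}\in\Phi(\beta^l). \tag{2}$$

Thus $\beta^1$ is the ordinary DS. A *fixed point* is a vector $\beta\in\Phi(\beta)$. We say that the loop *oscillates* if every $\Phi(\beta^l)$ is a singleton and the sequence $(\beta^l)$ is bounded but does not converge. This property does not depend on the inner solver or on the partition of the features.

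## 3 Convergence and Complexity of the Outer Loop

### 3.1 Three features

For a $3\times3$ correlation matrix with $G_{12}G_{13}\neq0$, consider the condition

$$|G_{12}|<1-\frac1\gamma,\qquad \frac{\gamma}{\gamma+1}<\tau:=\frac{G_{23}}{G_{12}G_{13}}<1 . \tag{3}$$

**Theorem 1** (Nonconvergence). *Let $G^\circ$ be a correlation matrix satisfying (3). There are a neighborhood $\mathcal G$ of $G^\circ$ among correlation matrices and a nonempty open set $\mathcal C\subset\mathbb R^3$ such that the loop oscillates for every $G\in\mathcal G$ and Lebesgue almost every $c\in\mathcal C$.*

The mechanism rests on an observation of Efron et al. (2007): the tight constraints of a DS need not belong to the selected features. In our construction features 1 and 2 are selected, while constraints 1 and 3 become tight. Then $\beta_1^{l+1}$ is an affine function of $\beta_1^l$ with slope

$$-\frac{\tau}{\gamma(1-\tau)}<-1 .$$

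The remaining constraint keeps the orbit bounded. This is a border collision in the sense of Nusse and Yorke (1992).

**Remark 1.** The slope depends on a ratio of correlations, not on their size. Taking $G_{12}=G_{13}=t$ and $G_{23}=\tau t^2$ with $t\to0$ gives examples arbitrarily close to the identity.

### 3.2 Gaussian designs

Draw the rows of a matrix independently from $\mathcal N(0,\Sigma)$, where $\Sigma$ is a correlation matrix. Rescale its columns to length $\sqrt n$ to obtain $X$. Let $n,p\to\infty$ with $\log p=o(n)$.

**Theorem 2.**

1. *Let $T=\{1,2,3\}$. Suppose that $\Sigma_{TT}$ is fixed and satisfies (3), and that $\max_{k\notin T}\|\Sigma_{TT}^{-1}\Sigma_{Tk}\|_1\le\iota_0$ for a constant $\iota_0<1$. Let $\lambda\ge A\sigma\sqrt{\log p/n}$ for a constant $A>\sqrt2/(1-\iota_0)$. There is a fixed $\theta\in\mathbb R^3$ such that, for $\beta^*=\lambda(\theta,0,\dots,0)$ and $y\mid X\sim\mathcal N(X\beta^*,\sigma^2I)$ with $\sigma>0$, the loop oscillates with probability tending to one.*

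2. *Let $\Sigma_{jk}=\alpha^{|j-k|}$ for a fixed $0\le\alpha<1-1/\gamma$, and let $p\ge n$. With probability tending to one, $X$ has the following property. For every $\lambda>0$, the loop oscillates for almost every $y$ in some nonempty open subset of $\mathbb R^n$.*

**Remark 2.** The bound involving $\iota_0$ is the irrepresentable condition of Zhao and Yu (2006). The signals in part 1 are near the knots of the penalty, so the result is compatible with oracle theory for strong signals. For the customary values $a=3.7$ (SCAD) and $a=3$ (MCP), part 2 includes the correlation levels $0.1$ and $0.5$ simulated by Wu et al. (2025). We do not claim that the open set in part 2 has large probability.

### 3.3 Fixed points

Near orthogonality cannot prevent oscillation, but it does limit the amplitude.

**Theorem 3** (Coarse tolerance). *Suppose that $\|G-I\|_\infty\le\delta<1-1/\gamma$. Let $\hat\beta$ minimize the strongly convex function $\frac12\beta^\top G\beta-c^\top\beta+\sum_jP_{a,1}(|\beta_j|)$. Every sequence (2) satisfies*

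$$\|\beta^l-\hat\beta\|_\infty\le\frac{\|\hat\beta\|_\infty}{\{\gamma(1-\delta)\}^{l}}+\frac{2\delta}{(1-\delta)(1-\delta-1/\gamma)} .$$

One might hope to remove the remaining oscillation by damping, averaging or restarting. To cover all such schemes, define the following search problem.

> **DS-FIX.** Given a rational positive semidefinite $G$, a rational $c$ in its range, and a rational $\varepsilon\ge0$, find $\beta$ and $\beta'\in\Phi(\beta)$ with $\|\beta'-\beta\|_\infty\le\varepsilon$.

**Theorem 4** (Complexity). *Fix either penalty and a rational admissible $a$.*

1. *A fixed point exists for every $X$ and $y$, and DS-FIX belongs to PPAD, even when $\varepsilon=0$.*

2. *There are constants $\delta_0,\kappa>0$ such that, for every rational $\delta\in(0,\delta_0]$, DS-FIX with $\varepsilon=(\kappa\delta)^4$ is PPAD-hard on correlation matrices with $\|G-I\|_\infty\le\delta$.*

**Remark 3.** The tolerance in part 2 does not depend on $p$. For small $\delta$, the matrix $G^{-1}$ is diagonally dominant, so the ordinary DS equals the Lasso (Meinshausen et al., 2007). The hardness is therefore created by reweighting.

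**Remark 4.** PPAD-completeness is known for general quasi-variational inequalities (Kapron and Samieefar, 2024; Bernasconi et al., 2024) and for fixed points of repeated retraining (Anagnostides et al., 2026). Those reductions may choose how the subproblem depends on the iterate. Here that dependence is the fixed scalar function $\varphi$, and the only coupling is a symmetric matrix near the identity. We show that this structure can still encode a weighted version of the directed public goods games of Papadimitriou and Peng (2021).

## 4 A Synthetic Example

Take MCP with $a=3$ and $\lambda=1$, and let

$$G=\begin{pmatrix}1&0.5&0.5\\0.5&1&0.2\\0.5&0.2&1\end{pmatrix},\qquad c=\begin{pmatrix}4.15\\4.15\\0.882\end{pmatrix}. \tag{4}$$

Here $G^{-1}$ is diagonally dominant. The smallest eigenvalue of $G$ is $1.1-\sqrt{0.51}>1/3$, so penalized least squares is strongly convex. The first iterates, rounded from their exact values, are shown below. The third coordinate is always zero.

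| $l$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\beta_1^l$ | 2.1 | 2.56667 | 2.67037 | 2.65951 | 2.66840 | 2.66214 | 2.67048 |
| $\beta_2^l$ | 2.1 | 2.56667 | 2.67037 | 2.76123 | 2.73621 | 2.75465 | 2.73380 |

**Proposition 1.** *For (4), the iterates are unique. Put $x_l=350\beta_1^l-933$. Then $x_3=44/27$ and, for every odd $l\ge3$,*

$$x_{l+2}=\min\Big\{\frac{16x_l}{9},\ \frac{28-12x_l}{9}\Big\}. \tag{5}$$

*The iterates converge neither to a point nor to a finite cycle, and $|\beta_1^{l+1}-\beta_1^l|\ge2/405$ for all $l$.*

The map (5) is an expanding tent map. Since $\|\beta^l\|_2<3\sqrt2$, the relative change between outer iterates always exceeds $10^{-3}$. The exact outer loop therefore never meets the relative tolerance $10^{-4}$ used by Wu et al. (2025).

## 5 Conclusion and further research

The outer loop of the nonconvex DS need not converge, even on nearly orthogonal designs, and its fixed points are PPAD-hard to find. The number of outer steps should therefore be fixed and reported as part of the definition of the estimator.

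Two questions remain. Condition (3) is sufficient for oscillation, and we have not characterized all designs on which the loop can fail. It would also be useful to locate the onset of hardness between the tolerances $\delta$ and $\delta^4$.

## Appendix A Preliminaries

### A.1 Two lemmas

Throughout, $r=c-G\beta$ is called the residual of $\beta$, and $v=Gu$.

**Lemma 1.** *A vector $\beta$ solves $\mathrm{DS}(w)$ if and only if there is a vector $u$, called a certificate, such that*

$$|r|\le w,\qquad |v|\le w,\qquad u_jr_j=w_j|u_j|,\qquad v_j\beta_j=w_j|\beta_j|\quad\text{for all }j .$$

*A certificate for one solution is a certificate for every solution.*

*Proof.* The dual program maximizes $c^\top u-\sum_jw_j|u_j|$ subject to $|v|\le w$. For a feasible pair, the duality gap is

$$\sum_j(w_j|\beta_j|-v_j\beta_j)+\sum_j(w_j|u_j|-u_jr_j),$$

and every term is nonnegative. Both claims follow from linear programming duality. ∎

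**Lemma 2.** *Let $G_{TT}$ be invertible and $\iota=\max_{k\notin T}\|G_{TT}^{-1}G_{Tk}\|_1<1$. Suppose that*

$$|c_k-G_{kT}G_{TT}^{-1}c_T|<1-\iota\quad\text{for all }k\notin T. \tag{6}$$

*Then the sequences (2) are exactly those for $(G_{TT},c_T)$, padded with zeros.*

*Proof.* Let $w_k=1$ outside $T$. Take a solution and a certificate of the program restricted to $T$, and pad both with zeros. For $k\notin T$,

$$r_k=(c_k-G_{kT}G_{TT}^{-1}c_T)+G_{kT}G_{TT}^{-1}r_T,\qquad v_k=G_{kT}G_{TT}^{-1}v_T .$$

Hence $|r_k|,|v_k|<1$. By Lemma 1 the padded vector is optimal, and every solution vanishes outside $T$. The two solution sets therefore agree. Since $\varphi(0)=1$, induction completes the proof. ∎

### A.2 A block design

Divide $3m$ features into three groups of size $m$, indicated by the subscripts $1,2,3$. Let $S$ denote the first two groups. Take $0<\rho<1-1/\gamma$, $h>0$, an entrywise nonnegative $m\times m$ matrix $N$, and a positive diagonal matrix $D$. Set

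$$B=\begin{pmatrix}I&\rho I\\ \rho I&I\end{pmatrix},\qquad H=h\,(-N,\ I),\qquad G=\begin{pmatrix}B&BH^\top\\ HB&HBH^\top+D\end{pmatrix}. \tag{7}$$

Then $G$ is positive definite. Write $q=1/\{\gamma(1-\rho^2)\}$, so that $q(1+\rho)<1$. For $\omega_1,\omega_2,\eta\in\mathbb R^m$, define

$$\beta^\circ=(a\mathbf 1-\gamma\omega_1,\ a\mathbf 1-\gamma\omega_2,\ 0),\qquad r^\circ=(\omega_1,\ \omega_2,\ \mathbf 1+h\eta),\qquad c=G\beta^\circ+r^\circ. \tag{8}$$

As $\gamma B-I$ is invertible, $(\omega_1,\omega_2,\eta)\mapsto c$ is an affine bijection.

For any $\beta$, put $\xi=\omega_1-r_1$ and $\mu=r_2-\omega_2$. Expanding $r-r^\circ=-G(\beta-\beta^\circ)$ gives

$$\begin{aligned}
(a\mathbf 1-\beta_1)/\gamma&=\omega_1-q(\xi+\rho\mu)-hN^\top\beta_3/\gamma,\\
(a\mathbf 1-\beta_2)/\gamma&=\omega_2+q(\mu+\rho\xi)+h\beta_3/\gamma,\\
r_3&=\mathbf 1+h(\eta+\mu+N\xi)-D\beta_3 .
\end{aligned} \tag{9}$$

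Similarly, $v=Gu$ is equivalent to

$$u_S=B^{-1}v_S-H^\top u_3,\qquad v_3=Hv_S+Du_3 . \tag{10}$$

## Appendix B Proofs of Theorems 1 and 2 and Proposition 1

### B.1 One outer step

Let $m=1$ and write $N=s$. Represent the weights $w=(\omega_1-\xi,\ \omega_2+z,\ 1)$ by the state $(\xi,z)$. Define the continuous map

$$F(\xi,z)=(\xi',z')=q\,(\xi+\rho\mu,\ \mu+\rho\xi),\qquad \mu=\min\{z,\,-\eta-s\xi\}.$$

Call a state *active* if $z+\eta+s\xi>0$, and *inactive* otherwise. Let $u_3=(w_2-\rho w_1)/\{h(1-\rho^2)\}$ at an active state and $u_3=0$ at an inactive state.

**Lemma 3.** *Suppose that*

- (i) $\rho w_2<w_1$ and $\rho w_1<w_2$;
- (ii) $\omega_2+\mu>-w_2$ and $h(\eta+\mu+s\xi)>-2$;
- (iii) $w_1'=\omega_1-\xi'$ and $w_2'=\omega_2+z'$ lie in $(0,1)$;
- (iv) $|h(w_2-sw_1)+Du_3|<1$.

*Then the unique solution of $\mathrm{DS}(w)$ is $\beta=(a-\gamma w_1',\,a-\gamma w_2',\,0)$, and $\varphi(\beta)=(w_1',w_2',1)$.*

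*Proof.* By (9), the residual of $\beta$ is $(w_1,\ \omega_2+\mu,\ 1+h(\eta+\mu+s\xi))$. Thus $\beta$ is feasible, by (ii) and the definition of $\mu$. Condition (iii) gives $\beta_1,\beta_2>0$ and the formula for $\varphi(\beta)$.

Define $u_S$ by (10) with $v_S=w_S$. Then $u_1>0$ by (i), and $|v_3|<1$ by (iv). At an inactive state, $u_2>0=u_3$ and $r_2=w_2$. At an active state, $u_2=0<u_3$ and $r_3=1$. In both cases $u$ is a certificate.

By Lemma 1, every solution has $\beta_3=0$ and the same two tight constraints. By (9), these determine it. ∎

### B.2 Proof of Theorem 1

**Parametrization.** Changing the sign of a feature changes only the sign of the corresponding coordinate of the iterates. We may therefore assume $G_{12}=\rho>0$ and $G_{13}=-g<0$. A matrix satisfying (3) then has the form (7) with

$$h=\frac{\rho g(1-\tau)}{1-\rho^2},\qquad s=\frac{1-\tau\rho^2}{\rho(1-\tau)},$$

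and with $D$ equal to its Schur complement. These values satisfy

$$q(\rho s-1)=\frac{\tau}{\gamma(1-\tau)}>1,\qquad 0<h(s-1)=\frac{g(1+\tau\rho)}{1+\rho}<1 . \tag{11}$$

Regard $\pi=(G,\omega_1,\omega_2,\eta)$ as the parameter, and let $\pi^\circ=(G^\circ,\omega,\omega,0)$. Choose $\omega\in(0,1)$ so small that (iv) holds at the state $(0,0)$ with either formula for $u_3$. Conditions (i)–(iii) also hold there.

**An invariant square.** All these inequalities are strict. Hence, for some $t>0$, they hold on the square $Q=[-s^\circ t,t]^2$ for all $\pi$ near $\pi^\circ$, where $s^\circ$ is the value of $s$ at $G^\circ$.

At $\pi^\circ$ we have $\mu\in[-s^\circ t,t]$ on $Q$. Consequently

$$F(Q)\subset q(1+\rho)Q\subset\operatorname{int}Q .$$

By compactness, $F(Q)\subset Q$ for all $\pi$ near $\pi^\circ$.

**Entry into the square.** The loop starts at $w=\mathbf 1$, that is, at $(\xi^0,z^0)=(\omega_1-1,\,1-\omega_2)$. At $\pi^\circ$ its orbit under $F$ is

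$$-\xi^l=z^l=\{q(1-\rho)\}^l(1-\omega).$$

These states satisfy $z+s\xi<0$ and $w_1=w_2\in(\omega,1]$, so (i)–(iv) hold by (11). The orbit enters $\operatorname{int}Q$ after finitely many steps.

By continuity, the same holds on a neighborhood $V$ of $\pi^\circ$. For $\pi\in V$, Lemma 3 therefore applies at every step. The iterates are unique and bounded, and their states follow $F$.

**Nonconvergence.** Let $\pi\in V$ with $\eta>0$, and suppose that the iterates converge. The states then converge to a fixed point of $F$. On inactive states $F$ is a linear contraction, whose only fixed point $(0,0)$ is active. So the limit is active, and for all large $l$,

$$\xi^{l+1}-\xi^*=-q(\rho s-1)(\xi^l-\xi^*),\qquad \xi^*=-\frac{q\rho\eta}{1+q(\rho s-1)} .$$

By (11), convergence forces $\xi^l=\xi^*$ for some $l$.

The linear parts of the two branches of $F$ are

$$q\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\qquad\text{and}\qquad -q\begin{pmatrix}\rho s-1&0\\ s-\rho&0\end{pmatrix}.$$

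Up to sign, each is nonnegative with a positive $(1,1)$ entry. Every product of them therefore has a nonzero $(1,1)$ entry.

Fix $G$, $l$ and the sequence of the first $l$ branches. The parameter $\omega_1$ enters the orbit only through $\xi^0$. Thus $\xi^l-\xi^*$ is an affine function of $(\omega_1,\omega_2,\eta)$ with a nonzero coefficient on $\omega_1$. For each $G$, convergence is therefore confined to countably many planes.

Finally, (8) maps $V\cap\{\eta>0\}$ homeomorphically onto an open set of pairs $(G,c)$. This set contains a pair with $G=G^\circ$, and hence a product $\mathcal G\times\mathcal C$ as required. ∎

### B.3 Proof of Theorem 2

Bernstein's inequality and a union bound give $\max_{j,k}|G_{jk}-\Sigma_{jk}|\to0$ in probability. We apply Theorem 1 and Lemma 2 with $c/\lambda$ in place of $c$.

**Part 1.** Apply Theorem 1 to $\Sigma_{TT}$, choose $c^\circ\in\mathcal C$, and put $\theta=\Sigma_{TT}^{-1}c^\circ$. With $\nu=y-X\beta^*$,

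$$c_T/\lambda=G_{TT}\theta+X_T^\top\nu/(n\lambda)\to c^\circ$$

in probability. Given $X$, the vector $c_T$ has a density. So the loop restricted to $T$ oscillates with probability tending to one.

Choose $\iota_1\in(\iota_0,1)$ with $A(1-\iota_1)>\sqrt2$. Then $\iota\le\iota_1$ with probability tending to one. Let $\Pi_T$ project onto the span of $X_T$. Given $X$, the variable

$$c_k-G_{kT}G_{TT}^{-1}c_T=X_k^\top(I-\Pi_T)\nu/n$$

is centered Gaussian with variance at most $\sigma^2/n$. On the event $\iota\le\iota_1$, condition (6) thus fails with probability at most $2p^{1-A^2(1-\iota_1)^2/2}\to0$. Lemma 2 proves part 1.

**Part 2.** We first show that, with probability tending to one, some ordered triple $T$ satisfies (3) and has $\iota<1$.

Suppose that $\alpha>0$, and consider $T=(j,j-1,j+1)$. Each vector $\Sigma_{TT}^{-1}\Sigma_{Tk}$ has one nonzero entry, which is at most $\alpha$. Uniformly in $j$, we therefore have $\iota\le\alpha+o_P(1)$, $G_{j,j\pm1}\to\alpha$ and $\tau\to1$ in probability. It suffices to find $j$ with $\tau<1$, which amounts to

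$$X_{j-1}^\top(I-\Pi_{\{j\}})X_{j+1}<0 .$$

Before rescaling, $X_{j+1}=\alpha X_j+\sqrt{1-\alpha^2}\,Z$, where $Z$ is standard Gaussian and independent of the earlier columns. Given those columns, the displayed event has probability $1/2$. The probability that it fails for every $j$ is $2^{-(p-2)}$.

Suppose that $\alpha=0$, and consider $T=(1,2,k)$. Now $\iota\to0$ uniformly in $k$, and $G_{12}\to0$. Decomposing $X_2$ along $X_1$ and its orthogonal complement gives

$$\tau=1+\frac{\sqrt{1-G_{12}^2}}{G_{12}}\,C_k ,$$

where the $C_k$ are independent standard Cauchy variables given $X_1,X_2$. For each $k$, the conditional probability that $\gamma/(\gamma+1)<\tau<1$ is at least

$$\frac1\pi\arctan\frac{|G_{12}|}{\gamma+1}\ge\frac{|G_{12}|}{4(\gamma+1)} .$$

Since $\sqrt n\,G_{12}$ is asymptotically standard normal and $p\ge n$, we have $p|G_{12}|\to\infty$ in probability. Hence some $k$ works with probability tending to one.

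Fix such a triple, and let $\mathcal C$ be given by Theorem 1 for $G_{TT}$. The responses satisfying $c_T/\lambda\in\mathcal C$ and (6) form an open set. It is nonempty because the left side of (6) vanishes when $y$ is in the span of $X_T$. The map $y\mapsto c_T$ is a linear surjection, so the exceptional responses form a null set. ∎

### B.4 Proof of Proposition 1

After changing the sign of the third feature, (4) has the form (7)–(8) with

$$\rho=\tfrac12,\quad s=8,\quad h=\tfrac1{15},\quad D=\tfrac{56}{75},\quad q=\tfrac49,\quad \omega_1=\omega_2=\tfrac1{10},\quad\eta=\tfrac3{25}.$$

In these coordinates $x=12+1050\xi$. We compute the orbit of $F$ and then check the hypotheses of Lemma 3.

**The orbit.** For $l\le3$ we have $-\xi^l=z^l=0.9(2/9)^l$. The states with $l\le2$ are inactive. The state with $l=3$ is active, and $x_3=44/27$.

One step from any active state gives

$$x'=-\frac{4x}3,\qquad z'=-\frac{5x+24}{1575},\qquad z'+\eta+8\xi'=\frac{1-x}{75}.$$

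Let $x\in J=[20/27,\,16/9]$. If $x<1$, the new state is active. A second use of these formulas gives an active state with $x''=16x/9$. If $x\ge1$, the new state is inactive, and the next step gives

$$x''=\frac{28-12x}9,\qquad z''=-\frac{8x+44}{4725},\qquad z''+\eta+8\xi''=\frac{29-8x}{675}>0 .$$

In both cases we return to an active state with $x''\in J$. This proves (5) for the orbit of $F$.

**The hypotheses.** For $l\le2$, conditions (i)–(iv) follow from $w_1=w_2\in(0.1,1]$ and $h(s-1)=7/15$. For $l\ge3$, the formulas above give

$$w_1\in[0.109,0.114],\qquad w_2\in[0.079,0.110],\qquad \mu\ge-0.048 .$$

These bounds imply (i)–(iii), and also (iv) at inactive states. At active states the expression in (iv) equals $15w_2-8w_1\in[0.273,0.778]$. So the loop follows $F$ and its iterates are unique.

**The step sizes.** For $l\ge3$, a step from an active state changes $x$ by $7|x|/3\ge140/81$. A step from an inactive state changes it by $28/9$. Dividing by $350$ gives the bound $2/405$. The first three steps are larger.

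**No limit cycle.** Every iterate of the map (5) is continuous and piecewise affine, with slopes of modulus greater than one. An orbit can therefore converge to a cycle only by landing on it. Starting from $44/27$, each application of (5) increases the power of $3$ in the reduced denominator. Hence no value repeats. ∎

## Appendix C Proofs of Theorems 3 and 4

### C.1 Proof of Theorem 3

Put $\delta'=\delta/(1-\delta)$. Let $\beta'$ solve $\mathrm{DS}(w)$, with residual $r$ and certificate $u$. From $u=v-(G-I)u$ and $\|v\|_\infty\le1$ we obtain $\|u-v\|_\infty\le\delta'$.

Define $e_j=v_j-r_j$ if $\beta_j'\ne0$, and $e_j=0$ otherwise. If $\beta_j'\ne0$ and $w_j>\delta'$, then $u_j$ is nonzero with the sign of $v_j$, so $r_j=v_j$. Moreover, $r_j+e_j$ is always a subgradient of $w_j|\cdot|$ at $\beta_j'$. Hence

$$\beta'=\operatorname{soft}\big(c-(G-I)\beta'+e,\ w\big),\qquad |e_j|\le2w_j,\qquad e_j=0\ \text{ if }w_j>\delta' . \tag{12}$$

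The stationarity condition for $\hat\beta$ is $\hat\beta=\operatorname{soft}(c-(G-I)\hat\beta,\varphi(\hat\beta))$. The function $\operatorname{soft}$ is $1$-Lipschitz in each argument, and $\varphi$ is $1/\gamma$-Lipschitz. Therefore

$$(1-\delta)\|\beta^{l+1}-\hat\beta\|_\infty\le\gamma^{-1}\|\beta^l-\hat\beta\|_\infty+2\delta' .$$

Iterating this inequality proves the theorem. ∎

### C.2 Existence and membership in PPAD

We use the theorem Linear-FIXP = PPAD of Etessami and Yannakakis (2010). It implies that finding an exact rational fixed point of a self-map of a rational box is in PPAD, provided that the map is given by a circuit of sums, maxima, minima, rational constants and multiplications by rational constants.

Write $\mathrm{DS}(w)$ in standard form. Its constraint matrix depends only on $G$, and its costs and right-hand sides are bounded by $1+\|c\|_\infty$. Apply Cramer's rule to an optimal basis. This gives an integer $R$ such that, for every $w\in[0,1]^p$, there are a solution $\bar\beta$ and a certificate $\bar u$ in $(-R,R)^p$. For rational data, $R$ is computable in polynomial time.

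Let $\operatorname{clip}$ be the projection onto $[-R,R]^p$. On $[-R,R]^{2p}$ consider the map

$$(\beta,u)\mapsto\Big(\operatorname{clip}\operatorname{soft}\big(\beta+Gu,\varphi(\beta)\big),\ \operatorname{clip}\operatorname{soft}\big(u+c-G\beta,\varphi(\beta)\big)\Big).$$

It has a fixed point by Brouwer's theorem, and for rational data it is a circuit of the required kind. It remains to show that any fixed point $(\beta,u)$ satisfies $\beta\in\Phi(\beta)$.

Put $w=\varphi(\beta)$. The two fixed point equations say that $(\beta,u)$ is a saddle point on the box of the convex–concave function

$$L_w(\beta,u)=\sum_jw_j|\beta_j|+u^\top(c-G\beta)-\sum_jw_j|u_j| ,$$

with $w$ held fixed. So is $(\bar\beta,\bar u)$. Saddle points form a product set, so $(\beta,\bar u)$ is also a saddle point, with the same value.

Since $\bar u$ is interior, it maximizes the concave function $L_w(\beta,\cdot)$ over all of $\mathbb R^p$. This maximum is finite only if $\beta$ is feasible, and it then equals $\sum_jw_j|\beta_j|$. Thus $\beta$ is feasible and attains the optimal value of $\mathrm{DS}(w)$. ∎

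### C.3 Hardness

We first state the intermediate problem. It is a weighted, constant-accuracy form of the game studied by Papadimitriou and Peng (2021).

**Lemma 4.** *Given a nonnegative integer matrix $M$ with row and column sums at most $9$, it is PPAD-hard to find $x$ with*

$$\|\min\{x,\ x+Mx-\mathbf 1\}\|_\infty\le1/14 . \tag{13}$$

*Proof.* In the Pure-Circuit problem, every node is the output of exactly one gate. The nodes must be assigned values in $\{0,1,\bot\}$ subject to the following rules.

- A NOT gate negates an input in $\{0,1\}$.
- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both.

This problem is PPAD-hard even if every node is the input of exactly one gate (Deligkas et al., 2022, Corollary 2.3).

For a NOT or NOR gate with output $j$, let $(Mx)_j$ be three times the sum of its inputs. For a PURIFY gate with input $i$ and outputs $j,k$, add nodes $j',k'$ and set

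$$(Mx)_{j'}=3x_i,\qquad (Mx)_{k'}=6x_i,\qquad (Mx)_j=3x_{j'},\qquad (Mx)_k=3x_{k'} .$$

The row and column sums are at most $9$. Give node $j$ the value $0$ if $x_j\le1/14$, the value $1$ if $x_j\ge1/2$, and $\bot$ otherwise.

Condition (13) says that $|x_j-(1-(Mx)_j)_+|\le1/14$. Hence $x_j\ge-1/14$ always. Moreover, node $j$ has value $0$ if $(Mx)_j\ge1$, and value $1$ if $(Mx)_j\le3/7$. These facts verify the NOT and NOR rules and the copying rule.

Finally, if $x_i\le1/6$, then $x_{j'}\ge3/7$, so $j$ has value $0$. If $x_i\ge1/6$, then $k'$ has value $0$, so $k$ has value $1$. ∎

**The reduction.** Given $M$, use the design (7)–(8) with

$$\rho=\frac\delta2,\qquad \chi=\frac{q\rho}{1-q},\qquad N=\frac M\chi,\qquad h=\kappa\delta^2,\qquad \omega=\kappa h,$$

$$\omega_1=\omega_2=\omega\mathbf 1,\qquad \eta=\frac\omega2\mathbf 1,\qquad D=I-\operatorname{diag}(HBH^\top).$$

The tolerance is $\varepsilon=\kappa h\omega=(\kappa\delta)^4$.

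Below, $O(\cdot)$ bounds hold in the maximum norm, with constants depending only on $a$ and the penalty. We take $\delta_0$ and the rational number $\kappa<1/6$ small in terms of these constants.

The absolute row and column sums of $N$ are $O(1/\delta)$, so those of $H$ are $O(\kappa\delta)$. Thus $D=I-O(\delta^2)$, and $G$ is a correlation matrix with

$$\|G-I\|_\infty\le\delta/2+O(\kappa\delta)\le\delta .$$

Let $(\beta,\beta')$ be any solution of DS-FIX. Put $w=\varphi(\beta)$, and let $r$ and $u$ be the residual and a certificate of $\beta'$. We show that

$$x=2(\omega\mathbf 1-r_2)/\omega$$

satisfies (13).

**Step 1: location of the solution.** Let $\Delta=\|\beta'-\beta^\circ\|_\infty$ and $W=\|w_S\|_\infty$. The vector $\beta^\circ$ satisfies the equation in (12) with weights $\varphi(\beta^\circ)$ and error $(0,0,-h\eta)$. Subtracting the two equations gives

$$\Delta\le\delta\Delta+\|e\|_\infty+h\omega/2+(\Delta+\varepsilon)/\gamma ,$$

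so $\Delta=O(\|e\|_\infty+\omega)$. Since $\|e\|_\infty\le2\delta'$, we obtain $\Delta=O(\delta)$. In particular,

$$\beta'_S=a\mathbf 1+O(\delta),\qquad w_3=\mathbf 1+O(\delta),\qquad r_3=\mathbf 1+O(\delta).$$

Now (12) gives $e_3=0$ and $\|e\|_\infty\le2W$, so $\Delta=O(W+\omega)$.

For $j\in S$ we have $\beta_j'-\beta_j^\circ=\omega-r_j+O(\delta\Delta)$. Since $\varphi(t)=(a-t)_+/\gamma$ near $a$,

$$w_j=\big(\omega+(r_j-\omega)/\gamma\big)_++O\big(\delta(W+\omega)\big).$$

Using $r_j\le w_j$ gives $W\le2\omega$. Using $r_j\ge-w_j$ then gives

$$w_j\ge\frac{\gamma-1}{\gamma+1}\,\omega-O(\delta\omega).$$

As $\rho=\delta/2$, every entry of $(f_1,f_2):=B^{-1}w_S$ lies in $(0,3\omega]$.

**Step 2: complementarity.** Since $\beta_S'>0$ and $r_3>0$, Lemma 1 gives $v_S=w_S$ and $u_3\ge0$. By (10),

$$u_1=f_1+hN^\top u_3>0,\qquad u_2=f_2-hu_3 .$$

Thus $r_1=w_1$. For each $i$, at least one of $u_{2i}$ and $u_{3i}$ is positive, so

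$$\min\{w_2-r_2,\ w_3-r_3\}=0 . \tag{14}$$

Put $\xi=\omega\mathbf 1-w_1$, $z=w_2-\omega\mathbf 1$ and $\mu=r_2-\omega\mathbf 1$, and note that $\mu\le z$. The vector $\varphi(\beta'_S)$ is within $\varepsilon$ of $w_S$. It is therefore positive and equals $(a\mathbf 1-\beta_S')/\gamma$. From (9),

$$\begin{aligned}\xi&=q(\xi+\rho\mu)+hN^\top\beta_3'/\gamma+O(\varepsilon),\\ z&=q(\mu+\rho\xi)+h\beta_3'/\gamma+O(\varepsilon).\end{aligned} \tag{15}$$

**Step 3: the third group is not selected.** Suppose that $b=\|\beta_3'\|_\infty>0$, with the maximum attained at $i$. Then $|v_{3i}|=w_{3i}=1+O(\delta)$.

By (10), $v_{3i}=D_{ii}u_{3i}+O(\delta\omega)$, and $u_{3i}\ge0$. Hence $v_{3i}>0$, $\beta_{3i}'=b$ and $u_{3i}\ge1/2$. It follows that $r_{3i}=w_{3i}$ and $u_{2i}\le3\omega-h/2<0$. Consequently $r_{2i}=-w_{2i}$ and $\mu_i\le-\omega$.

Let $t$ be the maximum of zero and all entries of $\xi$ and $z$. By (15) and $\mu\le z$,

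$$t\le q(1+\rho)t+O(\delta b+\varepsilon),$$

so $t=O(\delta b+\varepsilon)$. Also, $1-w_{3i}\le(b+\varepsilon)/\gamma$. Since $N$ is nonnegative, the last line of (9) yields

$$D_{ii}b=1-w_{3i}+h\{\omega/2+\mu_i+(N\xi)_i\}\le\frac b\gamma-\frac{h\omega}2+O(\delta^2b+\varepsilon).$$

Therefore

$$\{1-1/\gamma-O(\delta^2)\}\,b\le-h\omega\{1/2-O(\kappa)\}<0 ,$$

a contradiction. So $\beta_3'=0$ and $w_3=\mathbf 1+O(\varepsilon)$.

**Step 4: decoding.** Equation (15) now gives

$$\xi=\chi\mu+O(\varepsilon),\qquad z=k\mu+O(\varepsilon),\qquad k=q(1+\rho\chi).$$

Here $\chi<1$, so $k<q(1+\rho)$ is bounded away from $1$. Furthermore, $N\xi=M\mu+O(\varepsilon/\delta)$. Substituting $\mu=-\omega x/2$ and using (9), we find

$$\frac{2(w_2-r_2)}{(1-k)\omega}=x+O(\kappa),\qquad \frac{2(w_3-r_3)}{h\omega}=x+Mx-\mathbf 1+O(\kappa).$$

By (14), the componentwise minimum of the two left sides is zero. Thus (13) holds when $\kappa$ is small. The instance and $x$ are computable in polynomial time, so Lemma 4 completes the proof of Theorem 4. ∎
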